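\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{A.\arabic{Lemma}}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hcS}{\hat{\mathcal{S}}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Pooled POT-flavored estimator of Pickands dependence function: exact minimax risk under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

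\begin{document}
\maketitle

\begin{abstract}
This work pools the Peak-Over-Threshold-flavored madogram estimators over their tuning constant. Under weak extremal dependence, the pooled estimator of the Pickands dependence function converges faster than the usual square-root rate. For $b$ independent block maxima from an extreme copula with tail dependence coefficient $\lambda$, its mean squared error at $t$ is $\{2t(1-t)+o(1)\}/\{b\log\min(1/\lambda,\sqrt b)\}$ as $b\to\infty$ and $\lambda\to0$. This requires no smoothness and no knowledge of $\lambda$ or of the margins, and both the rate and the constant are minimax. For time series with negligible block bias, overlapping blocks remove exactly one third of the asymptotic variance.
\end{abstract}

\section{Introduction}

Extremal dependence is usually estimated by the Block Maxima (BM) method or by the Peak-Over-Threshold (POT) method; see \cite{BZ21} for a comparison. Zou \cite{Zou22} moves between the two with a constant $c>0$ that acts as a soft threshold: the smaller $c$ is, the more weight the largest block maxima receive. There, $c$ is a parameter to be selected. One may ask instead whether different values of $c$ carry different information, and how much is gained by using all of them at once. We show that under weak dependence the gain is unbounded, and we find its exact size.

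Let $X_i=(X_{i,1},X_{i,2})$ be a strictly stationary series with continuous margins, observed for $i=1,\dots,n$. For a block size $m$, put $b=\lfloor n/m\rfloor\ge2$ and
\[
M_{i,j}=\max\{X_{k,j}: i\le k<i+m\},\qquad j=1,2.
\]
The copula $C_m$ of $M_i=(M_{i,1},M_{i,2})$ is modeled, exactly or approximately, by an extreme copula
\begin{equation}\label{eq:C}
C(y^{1-t},y^t)=y^{A(t)},\qquad y\in(0,1],\ t\in[0,1].
\end{equation}
Here the Pickands dependence function $A$ is convex, with $\max(t,1-t)\le A(t)\le1$. The upper tail dependence coefficient $\lambda=2\{1-A(1/2)\}\in[0,1]$ vanishes only at independence, where $A\equiv1$.

Nonparametric estimation of $A$ goes back to \cite{Pic81,CFG97}. Rank-based versions are studied in \cite{GS09}, weighted versions in \cite{BDV11,PQY13}, and madogram-type versions in \cite{Nav09,Mar17,Zou22}. All of this theory is at rate $\sqrt b$, and the standard estimators have nondegenerate limits even at independence; see \cite[Corollary 3.4]{GS09}, \cite[Section 3.3]{BDV11} and Remark \ref{rem:single}. A faster rate is known in a parametric setting. Tawn \cite{Tawn88} showed that the score of the logistic model has infinite variance at independence and must be normalized by $\sqrt{b\log b}$; see also \cite{LT96,RL05}. That singularity is the source of the logarithm below. The weight optimization in \cite{BDV11} and Tawn's result are the closest earlier work known to us.

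We construct one rank-based estimator and determine its mean squared error (MSE) uniformly over all Pickands functions. Over the class $\lambda\le\epsilon$, where $\epsilon\to0$ and $\epsilon\sqrt{b\log b}\to\infty$, its worst-case MSE is asymptotically
\[
\frac{2t(1-t)}{b\log(1/\epsilon)},
\]
and no estimator does better, even with known margins. In particular, every estimator with a nondegenerate $\sqrt b$ limit at independence has minimax efficiency tending to zero on these classes.

Section \ref{sec:est} defines the estimator. Section \ref{sec:asymp} gives its risk, its limit law and the lower bound for independent block maxima. Section \ref{sec:ts} compares disjoint and overlapping blocks for time series. Section \ref{sec:test} derives a maximin test of independence. Proofs are collected in the Appendix.

\section{Pooled POT-flavored Estimator}\label{sec:est}

Let $\cI$ be the set of starting points of the blocks. It is $\{1,m+1,\dots,(b-1)m+1\}$ for disjoint blocks (D) and $\{1,\dots,n-m+1\}$ for overlapping blocks (O). For $i\in\cI$, let
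\[
\hat U_{i,j}=\frac1{|\cI|}\sum_{k\in\cI}\ind(M_{k,j}\le M_{i,j}),\qquad
\hat\xi_i(t)=\min\Big(\frac{-\log\hat U_{i,1}}{1-t},\frac{-\log\hat U_{i,2}}{t}\Big),
\]
where division by zero gives $\infty$. Let $\hat C$ be the empirical distribution function of the pairs $(\hat U_{i,1},\hat U_{i,2})$. The madogram and the estimator of \cite{Zou22} are
\[
\hcS(t,c)=1-\int_0^1\hat C(y^{c(1-t)},y^{ct})\diff y=\frac1{|\cI|}\sum_{i\in\cI}e^{-\hat\xi_i(t)/c},\qquad
\hat A_c(t)=\frac{\hcS(t,c)}{c\{1-\hcS(t,c)\}}.
\]
Thus $\hat A_c(t)$ solves $\hcS(t,c)=ca/(1+ca)$ for $a$. We integrate both sides of this equation against $c^{-2}\diff c$ over $c\ge d$, and obtain
\begin{equation}\label{eq:Tg}
T(t,d)=\frac1{|\cI|}\sum_{i\in\cI}\phi_d\big(\hat\xi_i(t)\big)
\qquad\text{and}\qquad
g_d(a)=a\log\Big(1+\frac1{da}\Big),
\end{equation}
where $\phi_d(s)=(1-e^{-s/d})/s$ and $\phi_d(0)=1/d$. The function $g_d$ is strictly increasing. The cut-off is chosen from the data:
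\[
\delta_0=\frac{\log b}{\sqrt b},\qquad
\hat\lambda=2\{1-\hat A_1(1/2)\},\qquad
\hat\delta=\min\{1,\max(\hat\lambda,\delta_0)\}.
\]
The \emph{pooled estimator} $\tA(t)$ is the solution $a\in[1/4,2]$ of
\begin{equation}\label{eq:def}
g_{\hat\delta}(a)=T(t,\hat\delta).
\end{equation}
If there is none, we take the endpoint at which the two sides are closest.

\begin{Remark}\label{rem:single}
No fixed $c$ improves the rate. For independent block maxima with independent coordinates, the delta method gives
\[
\sqrt b\{\hat A_c(t)-1\}\rightsquigarrow-(1+1/c)^2\int_0^1\mathbb B(y^{1-t},y^t)\,y^{1/c-1}\diff y,
\]
where $\mathbb B$ is centered Gaussian with covariance $(u\wedge u'-uu')(v\wedge v'-vv')$. This is the limit in \cite[(3.17)]{BDV11} with $k=1/c$. As computed there, its variance decreases to $t(1-t)/2$ when $c\downarrow0$. By contrast, the known-margin variance in \cite[Proposition 3.1]{Zou22} grows like $1/c$.
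\end{Remark}

\begin{Remark}
The construction is motivated as follows. For small $c$ and $c'$, the limits in Remark \ref{rem:single} have correlation about $4cc'/(c+c')^2$. So estimators far apart on the scale of $\log c$ are equally precise and nearly uncorrelated. To first order, \eqref{eq:def} averages the $\hat A_c(t)$ with weight $\diff c/[c\{1+cA(t)\}^2]$, which is roughly uniform in $\log c$ over $[\hat\delta,1]$. A joint exceedance at level $c$ has probability of order $c^2+\lambda c$, so the resemblance to independence ends at $c\approx\lambda$. Below $c\approx b^{-1/2}$, chance joint exceedances are no longer observed. These two limits explain the cut-off.
\end{Remark}

\section{Asymptotic Properties}\label{sec:asymp}

We begin with the sampling model of \cite{GS09,BDV11}, without their differentiability conditions. Throughout,
\begin{equation}\label{eq:L}
\delta=\max(\lambda,\delta_0),\qquad L=\log(e/\delta)\ge1.
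\end{equation}
If $b\to\infty$ and $\lambda\to0$, then $L\sim\log\min(1/\lambda,\sqrt b)\to\infty$. For $z\in(0,1)$, put
\[
\psi_t(z)=\min\Big(\frac{1-t}{1-z},\frac tz\Big)\in[0,1],\qquad
\Gamma(t,t')=\int_0^1\psi_t(z)\psi_{t'}(z)\diff z.
\]
Splitting the integral at $t$ and $t'$ gives
\[
\Gamma(t,t')=t(1-t')\Big\{2+\log\frac{t'(1-t)}{t(1-t')}\Big\},\qquad 0<t\le t'<1.
\]
In particular, $\Gamma(t,t)=2t(1-t)$. Let $\mathbb G$ be the continuous centered Gaussian process on $[0,1]$ with covariance $\Gamma$.

\begin{Assump}\label{as:iid}
Disjoint blocks are used. Their maxima are independent and identically distributed (iid), with continuous margins and copula \eqref{eq:C}.
\end{Assump}

\begin{Prop}\label{prop:risk}
Under Assumption \ref{as:iid}, the following hold.
\begin{itemize}
\item[(i)] There is a universal constant $K$ such that, for all $b\ge2$, all Pickands functions $A$ and all $t\in[0,1]$,
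\[
\Big|\,bL\;\Exp\big[\{\tA(t)-A(t)\}^2\big]-2t(1-t)\Big|\le\frac K{\sqrt L}.
\]
\item[(ii)] Let $b\to\infty$, and let $A$ vary with $b$ in any way such that $\lambda\to0$. Then $\sqrt{bL}\,(\tA-A)\rightsquigarrow\mathbb G$ in $\ell^\infty[0,1]$.
\end{itemize}
\end{Prop}

At independence, (ii) reads $\sqrt{b\log b}\,(\tA-1)\rightsquigarrow\sqrt2\,\mathbb G$. A fast rate at a single point could be obtained by shrinking towards that point, at the cost of a large risk nearby. Part (i) shows that there is no such cost here, and the next result shows that the risk is optimal. Let $\mathcal A(\epsilon)$ be the set of all Pickands functions with $\lambda\le\epsilon$.

\begin{Prop}\label{prop:minimax}
Under Assumption \ref{as:iid}, let $b\to\infty$, $\epsilon\to0$ and $\epsilon\sqrt{b\log b}\to\infty$. Then, for each $t\in(0,1)$,
\begin{align*}
&(i)\ \ \inf_{\hat A}\sup_{A\in\mathcal A(\epsilon)}\Exp\big[\{\hat A(t)-A(t)\}^2\big]\sim\frac{2t(1-t)}{b\log(1/\epsilon)};\\
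&(ii)\ \ \inf_{\hat A}\sup_{A\in\mathcal A(\epsilon)}\Exp\int_0^1\{\hat A(u)-A(u)\}^2\diff u\sim\frac1{3b\log(1/\epsilon)}.
\end{align*}
The infima run over all estimators based on the $b$ block maxima, including those that use $\epsilon$ and the true margins. Both are asymptotically attained by $\tA$, which uses neither.
\end{Prop}

\begin{Remark}
Some lower restriction on $\epsilon$ is needed, because the constant estimator $1$ has risk at most $\epsilon^2$. The function $\tA$ need not be convex. Its $L^2$ projection onto the Pickands functions, as in \cite{FGS08}, also attains (ii). The proof shows that $L$ may be replaced by $\log(e/\hat\delta)$ in Proposition \ref{prop:risk}(ii), so the resulting confidence bands involve no unknown quantity.
\end{Remark}

\begin{Remark}
In \cite[Section 3.4]{BDV11}, the asymptotic variance is minimized numerically over probability weights, and no analytic solution is found even at independence. In that case the infimum is zero. Indeed, for $0<t<1$ and $s\le s'$, their variance kernel at $(e^{-s},e^{-s'})$ equals $(e^{ts}-1)(e^{(1-t)s}-1)/(ss')$, which is at most $s/s'$ if $s\le1$. Taking $\log s$ uniform on $[-N,0]$ therefore gives a variance of at most $2/N$. Since the kernel is positive, no weight on $(0,1)$ attains the infimum.
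\end{Remark}

\begin{Remark}
The gain is logarithmic and may be modest at practical sample sizes; we make no finite-sample comparison. For fixed $\lambda>0$, Proposition \ref{prop:risk}(i) gives the rate $\sqrt b$, but we do not claim efficiency at a fixed $A$.
\end{Remark}

\section{Choice of Blocks}\label{sec:ts}

We now allow serial dependence and $C_m\ne C$. Write $\tA^D$ and $\tA^O$ for the pooled estimators built from the disjoint-block empirical copula of \cite{BS14} and the overlapping-block one of \cite{ZVB21}. Let $\beta(\ell)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge\ell}$ and the product of their laws. We measure the block bias by
\begin{equation}\label{eq:eta}
\eta=\sup_{\delta\le s\le1}\ \frac1s\sup_{p,q\in[0,s]}\big|(C_m-C)(1-p,1-q)\big|.
\end{equation}

\begin{Assump}\label{as:ts}
The law of the series, the block size $m$ and the function $A$ may depend on $n$. As $n\to\infty$, for some positive integers $\ell=\ell_n$,
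\[
(i)\ b\to\infty,\ \lambda\to0;\qquad(ii)\ \ell=o(m),\ b\beta(\ell)\to0;\qquad(iii)\ \eta\sqrt{bL}\to0.
\]
\end{Assump}

\begin{Prop}\label{prop:ts}
Under Assumption \ref{as:ts}, in $\ell^\infty[0,1]$,
\[
\sqrt{bL}\,(\tA^D-A)\rightsquigarrow\mathbb G,\qquad
\sqrt{bL}\,(\tA^O-A)\rightsquigarrow\sqrt{2/3}\;\mathbb G.
\]
\end{Prop}

\begin{Remark}
Condition (iii) holds whenever $b\sup|C_m-C|$ is bounded. If the two coordinate series are independent of each other, it holds with $A\equiv1$ and $\eta=0$. At rate $\sqrt b$, overlapping blocks are known to be at least as efficient as disjoint ones \cite{ZVB21}. Here the variance ratio is exactly $2/3$, for every $t\in(0,1)$ and whatever the serial dependence. This does not conflict with Proposition \ref{prop:minimax}, since $\tA^O$ uses more than the disjoint maxima. We do not claim that $\tA^O$ is optimal among procedures that see the whole series.
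\end{Remark}

\section{Test of Independence}\label{sec:test}

Let $\Phi$ be the standard normal distribution function, let $\alpha\in(0,1)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Consider the rank test that rejects $A\equiv1$ when
\begin{equation}\label{eq:test}
\sqrt{b\log b}\,\{1-\tA(1/2)\}>z_\alpha.
\end{equation}

\begin{Prop}\label{prop:test}
Under Assumption \ref{as:iid}, let $b\to\infty$ and fix $\tau>0$. The test \eqref{eq:test} has asymptotic level $\alpha$. Its smallest power over all Pickands functions with $\lambda\ge\tau/\sqrt{b\log b}$ converges to $\Phi(\tau/2-z_\alpha)$. For any test of asymptotic level $\alpha$ based on the $b$ block maxima, even with known margins, the upper limit of this smallest power is at most $\Phi(\tau/2-z_\alpha)$.
\end{Prop}

\begin{Remark}
The normalization is that of the logistic score test in \cite{Tawn88}, but the optimality holds over all extreme copulas. Under Assumption \ref{as:ts}, the test keeps its level with $\tA^D$. It also does so with $\tA^O$ once the statistic is multiplied by $\sqrt{3/2}$. No long-run variance has to be estimated.
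\end{Remark}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letter $K$ denotes universal constants, $\|\cdot\|_2$ the norm of $L^2(\Prob)$, and $\|\cdot\|$ the norm of $L^2[0,1]$. We take $b$ larger than a universal constant, since Proposition \ref{prop:risk}(i) is trivial for bounded $b$. Put $\kappa=(\log b)/b$ and $B_{p,q}=[0,p]\times[0,q]$.

Let $F_j$ be the distribution function of $M_{1,j}$ and let $V_{i,j}=1-F_j(M_{i,j})$. The law $\mu$ of $V_i=(V_{i,1},V_{i,2})$ has uniform margins. Let $\hmu$ be the empirical measure of $(V_i)_{i\in\cI}$, with marginal distribution functions $\hat H_1,\hat H_2$. Almost surely $\hat U_{i,j}=\hmu\{v:v_j\ge V_{i,j}\}$, so $\tA$ is a function of $\hmu$. Lemmas \ref{lem:rank}--\ref{lem:cov} are proved under the following condition, which Assumption \ref{as:iid} implies with $\eta=0$.

\medskip\noindent
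\textbf{(M)} We have $\eta\le b^{-1/2}$, and $\hmu$ is a nonrandom convex combination of empirical measures of iid samples from $\mu$, each of size at least $b/4$. The samples may depend on each other.

\medskip
By Jensen's inequality, bounds on norms and on moment generating functions pass from the individual samples to $\hmu$; this device is from \cite{Hoe63}. We use two consequences.

First, there is an event $\Omega$ with $\Prob(\Omega^c)\le b^{-2}$ on which, for all products $B$ of two intervals,
\begin{equation}\label{eq:bern}
|\hmu B-\mu B|\le K(\sqrt{\kappa\,\mu B}+\kappa),\qquad\text{and hence}\qquad\hmu B\le2\mu B+K\kappa.
\end{equation}
To see this, apply Bernstein's inequality to the $O(b^4)$ rectangles with corners in $b^{-1}\mathbb Z^2$. Any $B$ lies between two of them whose $\mu$-measures differ by at most $4/b$.

Second, let a class $\mathcal F$ with envelope $F$ have $L^2(Q)$ covering numbers at most $(K/u)^K$ at radius $u(QF^2)^{1/2}$, for all $u\in(0,1]$ and all finitely supported probability measures $Q$. Put $Z_{\mathcal F}=\sqrt b\sup_{f\in\mathcal F}|(\hmu-\mu)f|$. By \cite[Theorem 2.14.1]{VW96} and \cite[Corollary 5.1]{CCK14}, respectively,
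\begin{align}
\|Z_{\mathcal F}\|_2&\le K(\mu F^2)^{1/2},\label{eq:max1}\\
\Exp Z_{\mathcal F}&\le K\big(\varsigma\sqrt\Lambda+b^{-1/2}\Lambda\sup F\big),\qquad\Lambda=\log\{K(\mu F^2)^{1/2}/\varsigma\},\label{eq:max2}
\end{align}
where $\varsigma>0$ is any number with $\sup_{f}\mu f^2\le\varsigma^2\le\mu F^2$. The covering condition holds for VC-subgraph classes of bounded index \cite[Theorem 2.6.7]{VW96}, and it passes to classes of differences. Indicators of rectangles form such a class. So does any one-parameter family $\{f_t\}$ for which $\{t:f_t(v)>u\}$ is always an interval, because $N$ intervals produce only $O(N)$ membership patterns.

We also need two bounds on the extreme copula. The function
\[
R(x,y)=(x+y)\{1-A(y/(x+y))\}
\]
is concave, homogeneous and zero on the axes. It is nondecreasing and $1$-Lipschitz in each variable, and $R(1,1)=\lambda$. Hence $R\le\lambda\max(x,y)$, and $R_1=\partial_xR\le\min(1,R/x)$ where the derivative exists. With $x=-\log(1-p)$ and $y=-\log(1-q)$, put
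\[
H(p,q)=p+q-1+C(1-p,1-q)=pq+e^{-x-y+R}(1-e^{-R}).
\]
Since $x+y-R\ge\max(x,y)$ and $ue^{-u}\le1-e^{-u}$, we have $0\le H-pq\le\lambda\max(p,q)$. Also $\mu B_{p,q}-H(p,q)=(C_m-C)(1-p,1-q)$, and $\lambda,\eta\le\delta$. Therefore
\begin{equation}\label{eq:near}
|\mu B_{p,q}-pq|\le2\delta\max(p,q,\delta),\qquad\mu B_{\sigma,\sigma}\le3\sigma^2\quad(\delta\le\sigma\le1).
\end{equation}
Next, $\partial_pH=1-(1-R_1)e^{R-y}\le q+R_1$. If $p,q\le2\sigma\le1/2$, then $R\le4\delta\sigma$, so
\begin{equation}\label{eq:deriv}
0\le\partial_pH(p,q)\le2\sigma+\min\Big(1,\frac{4\delta\sigma}p\Big)\le2\sigma+\frac{5\delta\sigma}{\delta\sigma+p}.
\end{equation}
For each $q$ this holds for almost every $p$, and the symmetric bound holds for $\partial_qH$.

It is known that ranks have no first-order effect on joint tail counts under asymptotic independence \cite{Dra04,LEV21}. The first lemma is a quantitative version, uniform in $A$, that can be integrated over all levels.

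\begin{Lemma}\label{lem:rank}
For $\sigma\in[\delta,1]$, let
\[
Z(\sigma)=\sup_{p,q\le\sigma}|(\hmu-\mu)B_{p,q}|,\qquad
\rho(\sigma)=\sup_{p,q\le\sigma}\big|(\hat C-C)(1-p,1-q)-(\hmu-\mu)B_{p,q}\big|.
\]
Under \textup{(M)}, $\sup|\hat C-C|\le K\sqrt\kappa$ on $\Omega$, and
\[
\|Z(\sigma)\|_2\le\frac{K\sigma}{\sqrt b},\qquad
\|\ind_\Omega\,\rho(\sigma)\|_2\le K\Big(\frac{\sigma^{3/2}+\sqrt{\delta\sigma}}{\sqrt b}+\eta\sigma\Big).
\]
\end{Lemma}

\begin{proof}
The bound on $Z(\sigma)$ follows from \eqref{eq:max1} and \eqref{eq:near}. For $u>0$, put
\[
W(u)=\max_{j=1,2}\ \sup_{0\le r\le1}\frac{|\hat H_j(r)-r|}{u+r}.
\]
The functions $v\mapsto\ind(v_j\le r)/(u+r)$ have envelope $1/(u+v_j)$, so \eqref{eq:max1} gives $\|W(u)\|_2\le K/\sqrt{bu}$.

Work on $\Omega$, and take $p,q\le\sigma$. Let $\hat p=\inf\{r\ge0:\hat H_1(r)\ge p\}$, and define $\hat q$ from $\hat H_2$ likewise. By \eqref{eq:bern}, the jumps of $\hat H_1$ are at most $K\kappa$. Hence $|\hat H_1(\hat p)-p|\le K\kappa$ and
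\begin{equation}\label{eq:quant}
|\hat p-p|\le K(\sqrt{\kappa\hat p}+\kappa),\qquad|\hat p-p|\le(u+\hat p)W(u)+K\kappa\quad(u>0).
\end{equation}
The first bound gives $\hat p\le2p+K\kappa$. It also gives $|\hat p-p|\le K\sqrt\kappa\le\delta_0$, so $\hat p\le2\sigma$. The same holds for $\hat q$.

We have $\hat U_{i,1}>1-p$ exactly when $V_{i,1}\le\hat p$. By inclusion and exclusion,
\[
(\hat C-C)(1-p,1-q)=\hmu B_{\hat p,\hat q}-H(p,q)+O(\kappa).
\]
The symmetric difference of $B_{\hat p,\hat q}$ and $B_{p,q}$ is covered by the strip $S_1=(p\wedge\hat p,p\vee\hat p]\times[0,2\sigma\wedge1]$ and the analogous strip $S_2$. By \eqref{eq:bern} and \eqref{eq:eta},
\begin{equation}\label{eq:strips}
\big|(\hat C-C)(1-p,1-q)-(\hmu-\mu)B_{p,q}\big|\le2\mu S_1+2\mu S_2+K\kappa+\eta\sigma.
\end{equation}
Since $\mu S_1\le|\hat p-p|\le K\sqrt\kappa$, taking $\sigma=1$ and using \eqref{eq:bern} proves the bound on $\sup|\hat C-C|$. Since also $\mu S_1\le2W(1)+K\kappa$, the bound on $\rho(\sigma)$ follows for $\sigma>1/4$.

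Let $\sigma\le1/4$ and $a=\delta\sigma$. As $a\ge\delta_0^2\ge\kappa$, we have $a+\hat p\le K(a+p\wedge\hat p)$. Apply \eqref{eq:eta} and \eqref{eq:deriv}, and then \eqref{eq:quant} with $u=\sigma$ and $u=a$:
\[
\mu S_1\le K|\hat p-p|\Big(\sigma+\frac a{a+\hat p}\Big)+K\eta\sigma
\le K\{\sigma^2W(\sigma)+aW(a)+\kappa+\eta\sigma\}.
\]
The right side does not depend on $p$ or $q$, and it also bounds $\mu S_2$. Insert it in \eqref{eq:strips}, take norms, and use $\kappa=\delta_0/\sqrt b\le\sqrt{\delta\sigma/b}$.
\end{proof}

For the next lemma, let $w_d(s)=-\phi_d'(s)=\int_0^{1/d}re^{-rs}\diff r$. Then
\[
\phi_d(s)\le(s\vee d)^{-1},\qquad0\le w_d(s)\le(s\vee d)^{-2},\qquad\int_0^\infty w_d(s)\diff s=1/d.
\]
Put $p_s=1-e^{-s(1-t)}$, $q_s=1-e^{-st}$ and $\sigma_s=\min(1,s\vee\delta)$, so that $p_s,q_s\le\sigma_s$. For $v=(1-e^{-x},1-e^{-y})\in(0,1)^2$, define
\begin{equation}\label{eq:f}
f_t(v)=\int_0^\infty\ind(v\in B_{p_s,q_s})\,w_\delta(s)\diff s=\phi_\delta\Big(\max\Big(\frac x{1-t},\frac yt\Big)\Big)\in[0,1/\delta].
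\end{equation}

\begin{Lemma}\label{lem:lin}
Under \textup{(M)},
\[
\Big\|\sup_{t\in[0,1]}\big|L\{\tA(t)-A(t)\}+(\hmu-\mu)f_t\big|\Big\|_2\le K(b^{-1/2}+\eta L).
\]
\end{Lemma}

\begin{proof}
The supremum is at most $2L+1/\delta\le K\sqrt b$, so $\Omega^c$ contributes at most $Kb^{-1/2}$. We now work on $\Omega$. By Lemma \ref{lem:rank}, $|\hat\delta-\delta|\le|\hat\lambda-\lambda|\le K\sqrt\kappa\le\delta/2$. Hence
\[
w_{\hat\delta}(s)\le4(s\vee\delta)^{-2},\qquad|w_{\hat\delta}(s)-w_\delta(s)|\le2\delta^{-2}e^{-s/(2\delta)}.
\]
Let $\Delta(t)=T(t,\hat\delta)-g_{\hat\delta}(A(t))$. Writing $\phi_d(\xi)=\int_\xi^\infty w_d(s)\diff s$ in \eqref{eq:Tg} gives
\begin{equation}\label{eq:Delta}
\Delta(t)=-\int_0^\infty(\hat C-C)(1-p_s,1-q_s)\,w_{\hat\delta}(s)\diff s.
\end{equation}
Consequently,
\begin{align*}
\sup_t|\Delta(t)+(\hmu-\mu)f_t|&\le4\int_0^\infty\frac{\rho(\sigma_s)}{(s\vee\delta)^2}\diff s+\frac2{\delta^2}\int_0^\infty Z(\sigma_s)e^{-s/(2\delta)}\diff s,\\
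\sup_t|(\hmu-\mu)f_t|&\le\int_0^\infty\frac{Z(\sigma_s)}{(s\vee\delta)^2}\diff s.
\end{align*}
Splitting the range at $\delta$ and $1$ shows that
\[
\int_0^\infty\frac{\sigma_s^{3/2}+\sqrt{\delta\sigma_s}}{(s\vee\delta)^2}\diff s\le K,\qquad
\int_0^\infty\frac{\sigma_s}{(s\vee\delta)^2}\diff s\le2L,\qquad
\int_0^\infty\sigma_se^{-s/(2\delta)}\diff s\le K\delta^2.
\]
By Minkowski's inequality and Lemma \ref{lem:rank},
\begin{equation}\label{eq:Dbounds}
\Big\|\ind_\Omega\sup_t|\Delta(t)+(\hmu-\mu)f_t|\Big\|_2\le K(b^{-1/2}+\eta L),\qquad
\Big\|\ind_\Omega\sup_t|\Delta(t)|\Big\|_2\le\frac{KL}{\sqrt b}.
\end{equation}

It remains to invert $g_{\hat\delta}$. We have $g_d'(a)=\log\{1+1/(da)\}-1/(1+da)>0$. Thus $|g_{\hat\delta}'-L|\le K$ and $g_{\hat\delta}'\ge L/K$ on $[1/4,2]$. By \eqref{eq:Delta}, $|\Delta(t)|\le K\sqrt\kappa/\delta\le K/\sqrt{\log b}$. As $A(t)\in[1/2,1]$, equation \eqref{eq:def} has a solution for every $t$. The mean value theorem gives
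\[
|L\{\tA(t)-A(t)\}-\Delta(t)|\le K|\Delta(t)|/L,
\]
and \eqref{eq:Dbounds} completes the proof.
\end{proof}

\begin{Lemma}\label{lem:cov}
Under \textup{(M)}, $\mu f_t\le K$ and $|\mu(f_tf_{t'})-L\Gamma(t,t')|\le K$ for all $t,t'$. The second bound also holds with Lebesgue measure in place of $\mu$. If $b\to\infty$ and $\lambda\to0$, the process $t\mapsto\sqrt{b/L}\,(\hmu-\mu)f_t$ is asymptotically equicontinuous.
\end{Lemma}

\begin{proof}
By \eqref{eq:near} and \eqref{eq:f}, $\mu f_t\le3\int\sigma_s^2w_\delta(s)\diff s\le K$. By the same two displays, $\mu(f_tf_{t'})$ differs from $\int f_tf_{t'}\diff v$ by at most
\[
2\delta\iint(s\wedge s'+\delta)\,w_\delta(s)w_\delta(s')\diff s\diff s'=2\delta\int_0^\infty\phi_\delta(s)^2\diff s+2\le6.
\]
For $t\in\{0,1\}$, both $f_t$ and $\psi_t$ vanish, so let $t,t'\in(0,1)$. Substitute $x=r(1-z)$ and $y=rz$, which gives $\diff v=re^{-r}\diff r\diff z$. Writing $a=\psi_t(z)$ and $a'=\psi_{t'}(z)$, we have $f_t=\phi_\delta(r/a)$. By Frullani's formula, the integral over $r$ equals
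\[
aa'\int_0^\infty(1-e^{-r/(a\delta)})(1-e^{-r/(a'\delta)})\frac{e^{-r}}r\diff r
=aa'\log\frac{(1+a\delta)(1+a'\delta)}{\delta(a+a'+aa'\delta)}.
\]
Since $a,a',\delta\in(0,1]$, this is within $K$ of $aa'L$. Integration over $z$ proves the second bound.

For equicontinuity, note that $\{t:f_t(v)>u\}$ is an interval and that $f_t\le\phi_\delta(x\vee y)\le2f_{1/2}$. Fix a small $\varepsilon>0$. Apply \eqref{eq:max2} to the class $\{(f_t-f_{t'})/\sqrt L:|t-t'|\le\varepsilon\}$, with envelope $F=1+2f_{1/2}/\sqrt L$. Here $1\le\mu F^2\le K$ and $b^{-1/2}\sup F\to0$. Since $L\to\infty$, we may eventually take
\[
\varsigma^2=\varepsilon+\sup_{|t-t'|\le\varepsilon}\|\psi_t-\psi_{t'}\|^2.
\]
The expected modulus of continuity thus has upper limit at most $K\varsigma\sqrt{\log(K/\varsigma)}$, which tends to zero with $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:risk}]
Here $\eta=0$. By Lemma \ref{lem:lin}, $\sqrt{bL}\{\tA(t)-A(t)\}$ differs from $-\sqrt{b/L}\,(\hmu-\mu)f_t$ by a remainder whose supremum over $t$ has $L^2$ norm at most $K/\sqrt L$. By Lemma \ref{lem:cov}, the latter process has covariance within $K/L$ of $\Gamma$. This proves (i). The process is a sum of $b$ iid centered terms, each bounded by $1/(\delta\sqrt{bL})\le1/\log b$. Lindeberg's theorem gives finite-dimensional convergence, and the equicontinuity in Lemma \ref{lem:cov} gives (ii).
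\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
On $\mathcal A(\epsilon)$ we have $L\ge\log\{1/\max(\epsilon,\delta_0)\}\sim\log(1/\epsilon)$, because eventually $\epsilon\ge1/\sqrt{b\log b}$. The upper bounds therefore follow from Proposition \ref{prop:risk}(i).

For the lower bounds, fix an integer $J\ge3$. Let $h$ be a measurable function that vanishes outside $[1/J,1-1/J]$, with $0\le h\le1/J$. Put
\begin{equation}\label{eq:sub}
A_h(t)=1-\int_0^1h(z)\psi_t(z)\diff z.
\end{equation}
This is a Pickands function, since $\psi_t(z)$ is concave in $t$ and is at most $J\min(t,1-t)$ on the support of $h$. With known margins, an observation is equivalent to a pair $(x,y)$ of unit exponential variables with survival function $\exp\{-x-y+R(x,y)\}$, where
\[
R(x,y)=\int_0^1h(u)\min\Big(\frac x{1-u},\frac yu\Big)\diff u.
\]
Write $r=x+y$ and $z=y/r$. The partial derivatives are $R_1=\int_0^zh(u)(1-u)^{-1}\diff u$ and $R_2=\int_z^1h(u)u^{-1}\diff u$. They are locally Lipschitz, and $\partial_yR_1=h(z)/r$ almost everywhere. Hence $(r,z)$ has density
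\begin{equation}\label{eq:dens}
e^{-r+R}\{Qr+h(z)\},\qquad Q=(1-R_1)(1-R_2).
\end{equation}
Moreover, $R\le r\sup h$ and $R_1,R_2\le J\sup h$.

For $\theta\in\mathbb R^{J-2}$, let $h_\theta=\sum_{j=1}^{J-2}\theta_j\ind_{[j/J,(j+1)/J)}$. If $\theta\in\Theta=[\epsilon/4,\epsilon/2]^{J-2}$ and $\epsilon$ is small, then $A_{h_\theta}\in\mathcal A(\epsilon)$, $Q\ge1-J\epsilon\ge1/2$ and $R\le r/2$. Fix a direction $v\in\mathbb R^{J-2}$, $v\ne0$. Since $R$, $R_1$ and $R_2$ are linear in $h$, the score in direction $v$ is
\[
\frac{h_v(z)}{Qr+h_\theta(z)}+O(1+r),
\]
with a constant depending only on $J$ and $v$. The $O(1+r)$ term has bounded second moment. By \eqref{eq:dens}, the second moment of the first term is at most
\[
\|h_v\|^2\int_0^\infty\frac{e^{-r/2}}{(1-J\epsilon)r+\epsilon/4}\diff r=\{1+o(1)\}\|h_v\|^2\log(1/\epsilon).
\]
So the Fisher information in direction $v$ satisfies $I_v(\theta)\le\{1+o(1)\}\|h_v\|^2\log(1/\epsilon)$, uniformly on $\Theta$.

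Let $\pi$ be the product of rescaled $\cos^2$ densities on $\Theta$, vanishing on its boundary. The densities \eqref{eq:dens} are positive and smooth in $\theta\in\Theta$. The van Trees inequality \cite{GL95} in direction $v$ states that, for every estimator,
\[
\int_\Theta\Exp_\theta\big[\{\hat A(t)-A_{h_\theta}(t)\}^2\big]\pi(\theta)\diff\theta\ge
\frac{\big(\int h_v\psi_t\big)^2}{b\int I_v\pi+\int(\partial_v\pi)^2/\pi}.
\]
Here $\int(\partial_v\pi)^2/\pi=O(\epsilon^{-2})$, which is $o(b\log(1/\epsilon))$ because $\epsilon\to0$ and $\epsilon\sqrt{b\log b}\to\infty$. Choose $h_v=P_J\psi_t$, the orthogonal projection of $\psi_t$ onto the step functions $h_\theta$. Then $b\log(1/\epsilon)$ times the Bayes risk has lower limit at least $\|P_J\psi_t\|^2$. As $J\to\infty$, this tends to $\|\psi_t\|^2=2t(1-t)$, which proves (i).

The prior does not depend on $t$. By Fatou's lemma, the corresponding lower limit for the integrated risk is at least $\int_0^1\|P_J\psi_t\|^2\diff t$. This tends to $1/3$, which proves (ii).
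\end{proof}

For time series we need the covariance between two windows. The moment bounds in Lemma \ref{lem:cov} used only $\eta\le b^{-1/2}$, so they eventually hold under Assumption \ref{as:ts}.

\begin{Lemma}\label{lem:lag}
Under Assumption \ref{as:ts}, let $k=k_n\ge0$ satisfy $k/m\to\gamma<\infty$. Then
\[
L^{-1}\Cov\big(f_t(V_1),f_{t'}(V_{1+k})\big)\to(1-\gamma)_+^2\,\Gamma(t,t').
\]
\end{Lemma}

\begin{proof}
\emph{Step 1.} Let $s\to0$, $s/\delta\to\infty$ and $p,q,p',q'\in[0,s]$, all depending on $n$. We claim that
\begin{equation}\label{eq:four}
\Prob(V_1\in B_{p,q},\,V_{1+k}\in B_{p',q'})=(1-\gamma)_+^2(p\wedge p')(q\wedge q')+o(s^2).
\end{equation}
Say that a set of times has a \emph{$j$-hit at level $p$} if it contains an $i$ with $1-F_j(X_{i,j})\le p$. The level is $s$ unless stated otherwise. A window of length $m$ has a $j$-hit at level $p$ with probability $p$. By \eqref{eq:near}, it has both hits, at levels $p$ and $q$, with probability $pq+o(s^2)$. Also $\beta(\ell)=o(1/b)=o(s^2)$. So a bounded number of intervals at mutual distances at least $\ell$ can be treated as independent, with error $o(s^2)$.

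Call an interval \emph{short} if its length is $o(m)$. For every fixed $N$, a window eventually contains $N$ translates of a short interval at mutual distances at least $\ell$. If $\pi$ is the probability of a $j$-hit in the short interval, then $1-(1-\pi)^N\le s+o(s^2)$. As $N$ is arbitrary, $\pi=o(s)$. In the same way, a short interval has both hits with probability $o(s^2)$.

Now consider the event that a given short interval has a hit in one coordinate while $[1,k+2m]$ has a hit in the other. If the second hit lies within distance $\ell$ of the short interval, then an enlarged short interval has both hits. The other case has probability at most $o(s)O(s)+2\beta(\ell)$. The event therefore has probability $o(s^2)$. It follows that deleting a bounded number of short intervals changes the probability of a single hit by $o(s)$, and the probabilities of the two-coordinate events below by $o(s^2)$.

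Fix $N\ge2$ and divide time into periods of length $\lfloor m/N\rfloor$. Delete the last $\ell$ times of each period and call the rest a \emph{cell}. Only a bounded number of cells meet $[1,k+m]$, and we may treat them as iid. The window $[1,m]$ consists of $N$ cells and a bounded number of short intervals. Hence a cell has a $j$-hit at level $p$ with probability $p/N+o(s)$. A cell has both hits with probability $O(s^2)$. So the probability that three or more pairs (cell, coordinate) are hit is $O(s^3)$.

Let $\pi(p,q)$ be the probability that one cell has both hits, at levels $p$ and $q$. Summing over the locations of the two hits in $[1,m]$ gives
\[
pq=N(N-1)\frac{pq}{N^2}+N\pi(p,q)+o(s^2).
\]
Thus $\pi(p,q)=pq/N^2+o(s^2)$. For any two cells, equal or not, the probability of a $1$-hit at level $p$ in the first and a $2$-hit at level $q$ in the second is therefore $pq/N^2+o(s^2)$.

For a lower bound in \eqref{eq:four}, replace each window by the cells it contains. For an upper bound, replace it by the cells it meets. In both cases, the number of cells shared by the two windows is eventually within $K$ of $N(1-\gamma)_+$. Suppose that at most two pairs (cell, coordinate) are hit. Then the event occurs exactly when a shared cell has a $1$-hit at level $p\wedge p'$ and a shared cell has a $2$-hit at level $q\wedge q'$. This proves \eqref{eq:four} up to an error $Ks^2/N$, and $N$ is arbitrary.

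\emph{Step 2.} By \eqref{eq:f},
\[
\Exp[f_t(V_1)f_{t'}(V_{1+k})]-(1-\gamma)_+^2\int f_tf_{t'}\diff v=\iint e(s,s')\,w_\delta(s)w_\delta(s')\diff s\diff s',
\]
where $e(s,s')$ is the left side of \eqref{eq:four} minus its main term, for the rectangles belonging to $(s,t)$ and $(s',t')$. By \eqref{eq:near}, $|e(s,s')|\le3\sigma_{s\wedge s'}^2$. We treat $s\le s'$; the other half is the same.

Fix $N\ge2$. On the region $L\delta\le s\le1/L$, $s'\le Ns$, Step 1 gives $e(s,s')=o(s^2)$ uniformly, since it applies along every sequence in the region. This region contributes $o(L)$. For the rest, use $\int_u^\infty w_\delta\le(u\vee\delta)^{-1}$. The part with $L\delta\le s\le1/L$ and $s'>Ns$ contributes at most $KL/N$. The part with $s<L\delta$ or $s>1/L$ contributes at most $K(1+\log L)$. Hence the double integral is $o(L)$, and Lemma \ref{lem:cov} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ts}]
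We use the fact that $N$ segments of the series at mutual distances at least $\ell$ are within total variation distance $(N-1)\beta(\ell)$ of independent copies.

Let $\cI_k=\cI\cap((k-1)m,km]$. The group $(V_i)_{i\in\cI_k}$ depends only on times in $((k-1)m,(k+1)m)$. Within each residue class of $k$ modulo $3$, couple the groups to independent copies. The coupled variables $V_i^*$ all equal the $V_i$ outside an event of probability at most $b\beta(\ell)\to0$. Each nonempty residue class of $i\in\cI$ modulo $3m$ now yields an iid sample of size at least $b/4$. So (M) holds for the $V_i^*$. By Lemmas \ref{lem:lin} and \ref{lem:cov} and Assumption \ref{as:ts}(iii),
\[
\sqrt{bL}\{\tA(t)-A(t)\}=-\sqrt{b/L}\,(\hmu-\mu)f_t+o_{\Prob}(1)
\]
uniformly in $t$, and the right side is asymptotically equicontinuous. Both statements transfer to the original variables, to which we return.

Let $f=\sum_ja_jf_{t_j}$ be a fixed finite linear combination, and put $\Gamma_f=\sum_{j,j'}a_ja_{j'}\Gamma(t_j,t_{j'})$. For $k<b$, let $Y_k$ be the average of $f(V_i)-\mu f$ over $\cI_k$. Then $|Y_k|=O(1/\delta)$ and
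\[
\sqrt{b/L}\,(\hmu-\mu)f=\frac{1+o(1)}{\sqrt{bL}}\sum_{k<b}Y_k+o(1).
\]
By Lemma \ref{lem:lag} and bounded convergence, $L^{-1}\Cov(Y_1,Y_{1+k})$ tends to
\[
\Gamma_f\,\ind(k=0)\quad\text{for D},\qquad
\Gamma_f\int_0^1\!\!\int_0^1(1-|k+u-u'|)_+^2\diff u\diff u'\quad\text{for O}.
\]
These limits vanish for $|k|\ge2$. Their sum over $k\in\mathbb Z$ is $\vartheta\Gamma_f$, where $\vartheta=1$ for D and $\vartheta=\int(1-|u|)_+^2\diff u=2/3$ for O. For $|k|\ge3$, the covariances are uniformly $O(\beta(\ell)/\delta^2)=o(1/\log^2b)$. So a sum of $N=\lfloor\log b\rfloor$ consecutive $Y_k$ has variance $NL\{\vartheta\Gamma_f+o(1)\}$. Such a sum is bounded by $O(N/\delta)=O(\sqrt b)=o(\sqrt{bL})$.

Split $\sum_{k<b}Y_k$ into alternating runs of $N$ terms and of two terms. An incomplete last run is negligible. The long runs can be replaced by independent copies at total variation cost $b\beta(\ell)$, and so, separately, can the short runs. The short runs then have total variance $O(bL/N)=o(bL)$. Lindeberg's theorem for the long runs gives the limit $\mathcal N(0,\vartheta\Gamma_f)$. The Cram\'er--Wold device completes the proof.
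\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Consider a sequence with $\lambda\sqrt{b\log b}\to\tau'\in[0,\infty]$. If $\tau'<\infty$, then $L\sim\frac12\log b$. By Proposition \ref{prop:risk}(ii), the statistic in \eqref{eq:test} converges to $\mathcal N(\tau'/2,1)$. If $\tau'=\infty$, then $\lambda\sqrt{bL}\to\infty$, as one sees by treating $\lambda\le\delta_0$ and $\lambda>\delta_0$ separately. The power then tends to one by Proposition \ref{prop:risk}(i) and Chebyshev's inequality. Passing to subsequences proves the claims about \eqref{eq:test}.

For the bound on other tests, use \eqref{eq:sub} with $h=\theta h_0$, where
\[
h_0=\psi_{1/2}\ind_{[1/J,1-1/J]},\qquad\theta=\frac\tau{2\|h_0\|^2\sqrt{b\log b}}.
\]
Then $\lambda=\tau/\sqrt{b\log b}$. By \eqref{eq:dens}, the likelihood ratio of one observation against independence is $1+Y$, where
\[
Y=\theta h_0(z)/r+O\big(\theta(1+r)e^{\theta r}\big).
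\]
Under independence, $(r,z)$ has density $re^{-r}$ and $\Exp Y=0$. Put $r_0=b^{-1/2}(\log b)^{-1/4}$ and $\bar Y=Y\ind(r>r_0)$. Direct integration gives
\begin{gather*}
b\,\Prob(r\le r_0)\le br_0^2\to0,\qquad b|\Exp\bar Y|=O(b\theta r_0)\to0,\qquad b\,\Exp|\bar Y|^3=O(b\theta^3/r_0)\to0,\\
b\,\Exp\bar Y^2=b\theta^2\{\|h_0\|^2\log(1/r_0)+O(1)\}\to\varsigma^2:=\frac{\tau^2}{8\|h_0\|^2}.
\end{gather*}
By Lyapunov's theorem and a second-order expansion of the logarithm, the log likelihood ratio of the sample converges to $\mathcal N(-\varsigma^2/2,\varsigma^2)$ under independence. By the Neyman--Pearson lemma and Le Cam's third lemma, the power of any test of asymptotic level $\alpha$ against this sequence has upper limit at most $\Phi(\varsigma-z_\alpha)$. As $J\to\infty$, we have $\|h_0\|^2\to1/2$ and hence $\varsigma\to\tau/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BZ21} A. B\"ucher and C. Zhou, ``A horse race between the block maxima method and the peak-over-threshold approach,'' \emph{Statistical Science}, vol. 36, pp. 360--378, 2021.
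\bibitem{Zou22} N. Zou, ``POT-flavored estimator of Pickands dependence function,'' arXiv:2202.05935, 2022.
\bibitem{Pic81} J. Pickands III, ``Multivariate extreme value distributions,'' \emph{Bulletin of the International Statistical Institute}, vol. 49, pp. 859--878, 1981.
\bibitem{CFG97} P. Cap\'era\`a, A.-L. Foug\`eres, and C. Genest, ``A nonparametric estimation procedure for bivariate extreme value copulas,'' \emph{Biometrika}, vol. 84, pp. 567--577, 1997.
\bibitem{GS09} C. Genest and J. Segers, ``Rank-based inference for bivariate extreme-value copulas,'' \emph{The Annals of Statistics}, vol. 37, pp. 2990--3022, 2009.
\bibitem{BDV11} A. B\"ucher, H. Dette, and S. Volgushev, ``New estimators of the Pickands dependence function and a test for extreme-value dependence,'' \emph{The Annals of Statistics}, vol. 39, pp. 1963--2006, 2011.
\bibitem{PQY13} L. Peng, L. Qian, and J. Yang, ``Weighted estimation of the dependence function for an extreme-value distribution,'' \emph{Bernoulli}, vol. 19, pp. 492--520, 2013.
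\bibitem{Nav09} P. Naveau, A. Guillou, D. Cooley, and J. Diebolt, ``Modelling pairwise dependence of maxima in space,'' \emph{Biometrika}, vol. 96, pp. 1--17, 2009.
\bibitem{Mar17} G. Marcon, S. A. Padoan, P. Naveau, P. Muliere, and J. Segers, ``Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials,'' \emph{Journal of Statistical Planning and Inference}, vol. 183, pp. 1--17, 2017.
\bibitem{Tawn88} J. A. Tawn, ``Bivariate extreme value theory: Models and estimation,'' \emph{Biometrika}, vol. 75, pp. 397--415, 1988.
\bibitem{LT96} A. W. Ledford and J. A. Tawn, ``Statistics for near independence in multivariate extreme values,'' \emph{Biometrika}, vol. 83, pp. 169--187, 1996.
\bibitem{RL05} A. Ramos and A. Ledford, ``Regular score tests of independence in multivariate extreme values,'' \emph{Extremes}, vol. 8, pp. 5--26, 2005.
\bibitem{FGS08} A. Fils-Villetard, A. Guillou, and J. Segers, ``Projection estimators of Pickands dependence functions,'' \emph{The Canadian Journal of Statistics}, vol. 36, pp. 369--382, 2008.
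\bibitem{BS14} A. B\"ucher and J. Segers, ``Extreme value copula estimation based on block maxima of a multivariate stationary time series,'' \emph{Extremes}, vol. 17, pp. 495--528, 2014.
\bibitem{ZVB21} N. Zou, S. Volgushev, and A. B\"ucher, ``Multiple block sizes and overlapping blocks for multivariate time series extremes,'' \emph{The Annals of Statistics}, vol. 49, pp. 295--320, 2021.
\bibitem{Hoe63} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol. 58, pp. 13--30, 1963.
\bibitem{VW96} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{CCK14} V. Chernozhukov, D. Chetverikov, and K. Kato, ``Gaussian approximation of suprema of empirical processes,'' \emph{The Annals of Statistics}, vol. 42, pp. 1564--1597, 2014.
\bibitem{Dra04} G. Draisma, H. Drees, A. Ferreira, and L. de Haan, ``Bivariate tail estimation: Dependence in asymptotic independence,'' \emph{Bernoulli}, vol. 10, pp. 251--280, 2004.
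\bibitem{LEV21} M. Lalancette, S. Engelke, and S. Volgushev, ``Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes,'' \emph{The Annals of Statistics}, vol. 49, pp. 2552--2576, 2021.
\bibitem{GL95} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, pp. 59--79, 1995.
\end{thebibliography}

\end{document}
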